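# Nonparametric Adaptive Learning and Determinacy in Linear Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which rational expectations equilibria (REE) can be learned by agents who are not told the form of the equilibrium? We study multivariate linear economies with one-period-ahead expectations, geometrically decaying lags, no unit roots, and smooth full-rank i.i.d. shocks having all moments. Agents observe current variables and, at increasingly spaced dates, refit a vector autoregression whose order grows as a power (below 1/3) of the sample size. We prove that their forecast rule has positive probability of converging, uniformly over frequencies, to a stationary autoregressive REE if and only if that REE is determinate. Under indeterminacy all such equilibria are almost surely avoided, including those that are expectationally stable for every fixed lag length. Near the boundary of determinacy we also find the exact exponent of the speed of learning. *Journal of Economic Literature* Classification Numbers: C14, C62, D83, D84.

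## 1. INTRODUCTION

Macroeconomists use two criteria to decide whether a rational expectations equilibrium (REE) is sensible. The first is determinacy: there should be no other nonexplosive solution [3]. The second is learnability: agents who estimate and re-estimate a forecasting model should be able to find the equilibrium [14, 22, 23]. Learnability is usually checked through expectational stability (E-stability), the stability of a differential equation for the parameters of the agents' model.

The two criteria disagree. In linear economies in which current variables are observed, determinacy implies E-stability [24], but the converse fails. Agents can learn to believe in sunspots [15, 16, 29], and they can learn the fundamental solution of an indeterminate monetary model [6, 11].

These conclusions presume that agents have been handed a correctly specified model with finitely many parameters. Kuan and White [21] showed that a misspecified model can lead to permanently incorrect beliefs. Chen and White [8] responded by letting the model grow with the sample. They gave conditions under which such nonparametric learning converges to the stable set of a differential equation in a function space. They did not characterize the equilibria in that set, they noted that sunspots were not ruled out, and they left open the speed of learning under general feedback.

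We answer these questions for linear economies, when agents use the standard nonparametric forecasting method for time series: an autoregression of growing order [2]. Our agents observe current variables and revise their estimates at a sequence of dates. They use about $t^\delta$ lags at date $t$, where $0<\delta<1/3$. The economy has no unit roots, and its shocks are smooth and of full rank. Convergence means uniform convergence of the transfer function of the forecast rule. Under Assumptions A.1–A.4 below, one spectral radius $\rho$ decides the outcome.

- If $\rho<1$, the economy is determinate. Learning converges to its REE with positive probability, and with probability close to one after a long history near equilibrium.
- If $\rho>1$, the economy is indeterminate. With probability one, learning converges to no forecast rule that makes the economy stationary.
- If $\rho$ is below one by less than an explicit margin, the error on convergent paths has polynomial order exactly $t^{-(1-\rho)}$.

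Thus the two criteria coincide for these agents. The reason is infinite dimensional. Take $y_t=\beta f_t+v_t$, where $f_t=\sum_{j\le k}b_jy_{t+1-j}$ is the forecast of $y_{t+1}$. Near the fundamental equilibrium $b=0$, the mean dynamics in logarithmic time are

$$\dot b_j=\beta b_{j+1}-b_j .$$

For every finite $k$ all eigenvalues equal $-1$, whatever the value of $\beta$. For $k=\infty$ the spectrum is the disc with center $-1$ and radius $|\beta|$. An estimation error at a long lag travels toward the first lag and then disappears, but if $|\beta|>1$ it is amplified on the way. Agents who keep adding lags keep receiving errors that have further to travel.

The closest economic precedents concern overparameterization. Rules that can detect cycles have stability conditions tied to determinacy [13, 20], and Grandmont [19] shows that a readiness to extrapolate many kinds of regularity is destabilizing. Evans and Honkapohja [12] find a continuum of solutions that loses its stability when the agents' model is overparameterized. Gauthier [18] relates learning in scalar deterministic models to the determinacy of growth rates. In our setting agents need not be offered a cycle, a trend, or a sunspot. Their own sampling errors destabilize equilibria that survive every finite addition of lags.

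The gap between the spectrum of a Toeplitz operator and the spectra of its finite sections is classical [4, 28]. The difficulty is to turn it into an almost-sure statement about a nonlinear recursion with endogenous regressors. Standard nonconvergence theorems [1, 25, 26] split off an unstable subspace with separated spectrum, and here there is no such splitting. We instead couple the economy with a statistically indistinguishable copy that is perturbed in a narrow band of frequencies. We then bound their difference from above in one norm and from below in another.

Section 2 gives the model and the convergence and nonconvergence theorems. Section 3 treats the speed of learning. Section 4 applies the results to sunspots and to monetary policy, and Section 5 concludes. Appendix A collects notation and standard inequalities, and Appendix B contains the proofs.

## 2. THE ALGORITHM AND ITS LIMITS

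### 2.1. *The Economy*

The vector $y_t\in\mathbb R^d$ of deviations from steady state evolves according to

$$y_t=Af_t+\sum_{j\ge1}C_jy_{t-j}+v_t,\tag{2.1}$$

where $f_t$ is the agents' forecast of $y_{t+1}$. The matrix $A$ may be singular, so $y_t$ can include observed exogenous variables and sunspots, for instance invertible ARMA processes. Write $C(z)=\sum_jC_jz^j$. We first exclude long memory and unit roots.

*Assumption A.1.* The matrices $C_j$ decay geometrically, and $I-C(z)-Az^{-1}$ is nonsingular for $|z|=1$.

We also require smooth shocks, one for each variable.

*Assumption A.2.* $\{v_t\}$ is i.i.d. with mean zero, covariance matrix $\Sigma$, and finite moments of all orders. It has an everywhere positive density $\varphi$, and for some $K$ and all $h$,
$$\int\varphi(x)\log[\varphi(x)/\varphi(x+h)]\,dx\le K|h|^2 .$$

Every nonsingular centered Gaussian law satisfies A.2.

A *rule* is a function $b(z)=\sum_{j\ge1}b_jz^j$, with real $d\times d$ coefficients, that is analytic in the unit disc and continuous on its closure. We use the norm $\|b\|_\infty=\max_{|z|=1}|b(z)|$. The rule prescribes $f_t=\sum_jb_jy_{t+1-j}$. With $L$ the lag operator, (2.1) then becomes

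$$M_b(L)y_t=v_t,\qquad M_b(z)\equiv I-C(z)-Az^{-1}b(z).$$

Call $b$ *stable* if $M_b$ is nonsingular on the closed unit disc, so that it generates a stationary process. A stable rule $\bar b$ is an *REE* if it is the optimal forecast of that process, that is, if

$$M_{\bar b}=H(I-\bar b),\qquad H\equiv I-A\bar b_1 .\tag{2.2}$$

An REE may have infinitely many lags. Given an REE, put

$$F\equiv H^{-1}A,\qquad \rho\equiv\text{the spectral radius of }F .$$

Determinacy has its usual meaning. Let $\{\mathcal F_t\}_{t\in\mathbb Z}$ be a filtration to which $v_t$ is adapted, with $v_{t+1}$ independent of $\mathcal F_t$. A *solution* is an adapted process, bounded in mean square, that satisfies (2.1) with $f_t=E[y_{t+1}\mid\mathcal F_t]$. The economy is *determinate* if there is exactly one solution for every such filtration. The following criterion is standard (cf. [24]).

LEMMA 2.1. *Suppose A.1 and A.2 hold and $\bar b$ is an REE. Then $\bar b_j$ decays geometrically and $\rho\ne1$. The economy is determinate if and only if $\rho<1$.*

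### 2.2. *The Learning Algorithm*

Agents revise their rule at dates $t_1<t_2<\cdots$. Put $t_0=0$, $I_n=\{t_n+1,\dots,t_{n+1}\}$, $\ell_n=t_{n+1}-t_n$, and $\alpha_n=\ell_n/t_{n+1}$. The agents record the sample autocovariances $\hat\gamma_{n,j}=t_n^{-1}\sum_{t\le t_n}y_ty_{t-j}'$ for $j\ge0$, with $\hat\gamma_{n,-j}=\hat\gamma_{n,j}'$. At date $t_n$ they fit an autoregression $\hat b_n$ of order $k_n$ by the Yule–Walker equations. The whole system is

$$
\begin{aligned}
\hat\gamma_{n+1,j}&=\hat\gamma_{n,j}+\alpha_n\Big[\ell_n^{-1}\sum_{t\in I_n}y_ty_{t-j}'-\hat\gamma_{n,j}\Big],&&j\ge0,\\
\hat\gamma_{n,i}&=\sum_{j=1}^{k_n}\hat b_{n,j}\hat\gamma_{n,i-j},&&1\le i\le k_n,\\
M_{\hat b_n}(L)y_t&=v_t,&&t\in I_n .
\end{aligned}\tag{2.3}
$$

This is a nonparametric recursive method of moments with feedback, in the sense of [8]. It uses no knowledge of $A$ or $C$, and no projection facility. The schedule is restricted as follows.

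*Assumption A.3.* For $n\ge1$, $k_n=\lceil t_n^\delta\rceil$ and $\ell_n=\lceil t_n^\lambda\rceil$, where $0<3\delta<\lambda<1$.

This is Berk's [2] condition that the cube of the order be small relative to the sample, applied to the observations between revisions. Each revision adds a vanishing fraction of the data, and $\alpha_n$ is of order $1/n$. We write

$$\nu\equiv(\lambda-3\delta)/2\in(0,1/2).$$

It remains to start the recursion.

*Assumption A.4.* $y_t=0$ for $t\le0$; $\hat b_0$ is any polynomial rule with $I-A\hat b_{0,1}$ nonsingular; and $t_1$ is large enough that $t_n\ge d(k_n+1)$ for all $n\ge1$.

Appendix A shows that (2.3) is then almost surely well defined.

### 2.3. *Convergence and Nonconvergence*

Convergence of rules always refers to $\|\cdot\|_\infty$. We first confirm that the growing order eliminates incorrect belief equilibria.

PROPOSITION 2.2. *Suppose A.1–A.4 hold. Almost surely, if $\hat b_n$ converges to a stable rule, then that rule is an REE.*

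To describe local stability, say that an REE $\bar b$ has a *head start of length $N$* if, for $1\le n<N$, agents use the first $k_n$ coefficients of $\bar b$ in place of $\hat b_n$.

THEOREM 2.3. *Suppose A.1–A.4 hold and $\bar b$ is an REE.*

(i) *If the economy is determinate, then $\mathbb P[\hat b_n\to\bar b]>0$. With a head start of length $N$, this probability tends to one as $N\to\infty$.*

(ii) *If the economy is not determinate, then there is an $r>0$ such that, with or without a head start of any length,*
$$\limsup_n\|\hat b_n-\bar b\|_\infty\ge r\qquad\text{a.s.}$$
*Moreover, with probability one $\hat b_n$ converges to no stable rule.*

*Remark 2.4.* (a) An indeterminate economy typically has a continuum of REEs. The last statement also excludes convergence to a random point of this continuum.

(b) The norm $\|b-\bar b\|_\infty$ is the supremum, over stationary inputs, of the root mean square difference between the two forecasts relative to the size of the input. It is at most $\sum_j|b_j-\bar b_j|$, so (ii) holds for that norm too. The theorem does not describe the path after it leaves a neighborhood of $\bar b$, and it gives no lower bound on time-averaged forecast errors.

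(c) The exponent $\delta$ may be arbitrarily small, but the order follows a fixed schedule. Data-driven choices of order are not covered.

(d) The information structure matters. With delayed observation or hidden persistent shocks, determinacy need not imply even parametric learnability [5, 10].

## 3. THE SPEED OF LEARNING

Chen and White [9] obtain rates for nonparametric recursions with simple feedback. In (2.3) the state has its own dynamics, and these depend on beliefs. Close to indeterminacy, this feedback determines the rate.

THEOREM 3.1. *Suppose A.1–A.4 hold, $\bar b$ is an REE, and the economy is determinate. Almost surely on the event $\{\hat b_n\to\bar b\}$,*

$$\limsup_n\frac{\log\|\hat b_n-\bar b\|_\infty}{\log t_n}\le-\min(1-\rho,\nu).$$

*If $1-\rho<\nu$, then almost surely on that event the limit superior equals $-(1-\rho)$.*

*Remark 3.2.* (a) The number $\nu$ comes from a bound on sampling error, and we do not claim that it is sharp. Since $\nu$ can be close to $1/2$, the exact exponent applies to any $\rho\in(1/2,1)$ under a suitable schedule.

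(b) In parametric learning, speed depends on the real parts of the eigenvalues of the map from perceived to actual parameters [14, 17]. Here it depends on a modulus. Strong negative feedback is as slow as strong positive feedback, because at some frequency it is positive feedback.

## 4. APPLICATIONS

EXAMPLE 4.1. Sunspots under Negative Feedback.

The linearized overlapping generations model is $p_t=\beta f_t+v_{1t}$. For $\beta<-1$ it is indeterminate. Its fundamental solution is nevertheless E-stable for autoregressions of every fixed order, with or without an intercept.

Now add an observed sunspot $s_t=\beta^{-1}s_{t-1}+v_{2t}$. Then $p_t=cs_t+v_{1t}$ is an equilibrium for each real $c$. When $\beta<-1$, resonant sunspots of this kind are the leading examples of learnable sunspots near a steady state [15, 16].

PROPOSITION 4.1. *Let $|\beta|>1$ and suppose A.2–A.4 hold. With or without the sunspot variable, $\hat b_n$ almost surely converges to no stable rule.*

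EXAMPLE 4.2. Forward-Looking Interest Rate Rules.

Let $x_t$ be the output gap, $p_t$ inflation, and $i_t$ the interest rate. Suppose

$$x_t=f^x_t-(i_t-f^p_t)+u_{1t},\qquad p_t=\kappa x_t+\beta f^p_t+u_{2t},\qquad i_t=\tau f^p_t,$$

with $0<\beta<1$ and $\kappa>0$. Put $y_t=(x_t,p_t)'$. The fundamental solution is E-stable for every $\tau>1$, although large values of $\tau$ make the economy indeterminate [6]. Parametric learning therefore puts no ceiling on the policy response.

PROPOSITION 4.2. *Let $\bar\tau=1+2(1+\beta)/\kappa$ and $\tau\notin\{1,\bar\tau\}$, and suppose A.2–A.4 hold. Then $\hat b_n$ converges to an REE with positive probability if and only if $1<\tau<\bar\tau$. In that case, if $\nu>1-\sqrt\beta$, the limit superior in Theorem 3.1 is at least $-(1-\sqrt\beta)$, almost surely on convergent paths.*

*Remark.* For $\beta=0.99$ and $\nu>0.0051$, no choice of $\tau$ in the determinate range makes the error $O(t^{-0.0051})$.

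## 5. SUMMARY

In the linear economies studied here, agents who fit autoregressions of polynomially growing order can learn an REE exactly when it is determinate. The learnability of indeterminate and sunspot equilibria thus depends on restricting the agents' model. Near the boundary of determinacy, the distance $1-\rho$ to that boundary is also the exponent of the speed of learning.

Open problems include revision in every period, data-driven lag selection, nonlinear economies, and the long-run behavior of paths that do not converge.

## APPENDIX A: DEFINITIONS AND STANDARD INEQUALITIES

We write $|\cdot|$ for Euclidean and operator norms, and $\|Z\|_{(q)}=(E|Z|^q)^{1/q}$. The letters $K$ and $c$ denote positive constants that may change from line to line.

For a matrix function $u$ on the unit circle, $u_j$ is the coefficient of $z^j$, $u^*$ is the pointwise conjugate transpose, $u^{-*}=(u^*)^{-1}$, and $\|u\|_p$ is the $L^p$ norm for normalized arc length. Let $\pi_k$ be the projection on the powers $z,\dots,z^k$, and $\pi_+$ the projection on all positive powers. A family of operators $S$ is *smoothing* if $\sum_j|(Su)_j|\le K\|u\|_1$ uniformly over the family.

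We use the following facts. For (F1) and (F3), see [30].

**(F1)** For $1<p<\infty$, the projections on intervals of powers are uniformly bounded on $L^p$ (M. Riesz).

**(F2)** The commutators of these projections with left or right multiplication by a fixed smooth function are smoothing. Indeed, the commutator with $z^j$ involves at most $2|j|$ coefficients of $u$, each bounded by $\|u\|_1$.

**(F3)** A polynomial $u$ of degree at most $k$ satisfies $\|u\|_\infty\le Kk^{1/p}\|u\|_p$, and $|u(z)|\le e\|u\|_\infty$ for $|z|\le e^{1/k}$. The kernel $z+\cdots+z^k$ has $L^p$ norm of exact order $k^{1-1/p}$ for $1<p\le\infty$. It is bounded uniformly in $k$ outside any neighborhood of $z=1$.

**(F4)** Let $q\ge2$. In $\|\cdot\|_{(q)}$, a linear form in $\{v_t\}$ is at most $K$ times the Euclidean norm of its coefficients. A centered quadratic form is at most $K$ times the Frobenius norm of its matrix. These bounds follow from Burkholder's inequality [7], applied once and twice respectively.

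**(F5)** We have $1-\alpha_n=t_n/t_{n+1}$ and $\sum\alpha_n^2<\infty$. Hence, for fixed real $h$ and large $j$, the product $\prod_{j\le i<n}(1+h\alpha_i)$ lies between constant multiples of $(t_n/t_j)^h$. Also $\sum_{1\le i<n}\ell_it_i^h\le Kt_n^{1+h}$ for $h>-1$.

Put $\hat\theta_n=\sum_j\hat\gamma_{n,j}z^j$. The Yule–Walker equations say that

$$\pi_{k_n}[(I-\hat b_n)\hat\theta_n]=0 .$$

For a real filter $M$ let $G(M)=M^{-1}\Sigma M^{-*}$, the spectral density it generates. Given an REE, put

$$\bar a=I-\bar b,\qquad V=H^{-1}\Sigma(H^{-1})',\qquad \bar\theta=G(M_{\bar b})=\bar a^{-1}V\bar a^{-*}.$$

Finally we check that (2.3) is well defined. Suppose it is defined through date $t_n$. Given the past, each $y_t$ is a nonsingular affine image of $v_t$, so $(y_1,\dots,y_{t_n})$ has a positive density. The determinant of the Yule–Walker system and $\det(I-A\hat b_{n,1})$ are rational functions of these data. Neither vanishes identically, as one sees by taking the $d$ unit vectors separated by $k_n$ zeros. Both are therefore nonzero almost surely. The same argument applies to the modified economies used below.

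## APPENDIX B: MATHEMATICAL PROOFS

*Proof of Lemma 2.1.* By (2.2),

$$I-C(z)-Az^{-1}=H(I-Fz^{-1})\bar a(z).$$

By A.1, $F$ has no eigenvalue of modulus one. Solving for $\bar a$ extends it analytically across the unit circle, which gives geometric decay.

Put $g_t=f_t-\sum_j\bar b_jy_{t+1-j}$. Then (2.1) reads $\bar a(L)y_t=Fg_t+H^{-1}v_t$. Hence solutions correspond one to one with adapted processes $g_t$, bounded in mean square, such that $g_t=FE[g_{t+1}\mid\mathcal F_t]$. If $\rho<1$, iteration gives $g_t=0$. If $Fx=\omega x$ with $|\omega|>1$ and $\operatorname{Re}x\ne0$, then $g_t=\operatorname{Re}(x\sum_{j\ge0}\omega^{-j}v_{1,t-j})$ is a second such process. ∎

### B.1. *Averaging*

From now on $\mathcal F_t=\sigma(v_1,\dots,v_t)$. Fix $n_0\ge1$ and condition on the history through $t_{n_0}$. Call $\{M_n\}_{n\ge n_0}$ *admissible* with constant $\Lambda\ge1$ if each $M_n$ is an $\mathcal F_{t_n}$-measurable analytic matrix function with

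$$|M_n(z)|\le\Lambda,\qquad|M_n(z)^{-1}|\le\Lambda\qquad\text{for }|z|\le e^{1/k_n}.$$

Complex coefficients are allowed, and a prime denotes transposition without conjugation. Let $M_n(L)y_t=v_t$ on $I_n$, write $W_n=M_n^{-1}$, and put

$$U_{n,k}=\ell_n^{-1}\sum_{t\in I_n}y_ty_{t-k}'-\sum_{j\ge0}W_{n,j+k}\Sigma W_{n,j}',\qquad e_n=(k_n/\ell_n)^{1/2}.$$

For a second admissible sequence $\tilde M_n$, with the same shocks and initial history, define $\tilde U_{n,k}$ in the same way. Put

$$D_n=\max_{n_0\le i\le n}\ \sup_{|z|\le e^{1/k_i}}|\tilde M_i(z)-M_i(z)| .$$

LEMMA B.1. *For each $q\ge2$ there is a $K$, common to all admissible sequences with the given $\Lambda$ and initial history, such that for all $n\ge n_0$, $k\ge0$, and $D>0$,*

$$\|U_{n,k}\|_{(q)}\le Ke_n,\qquad \|(\tilde U_{n,k}-U_{n,k})1(D_n\le D)\|_{(q)}\le KDe_n .$$

*Proof.* Let $y^-$ equal $y$ through date $t_n$ and zero afterward. On $I_n$ we have $y=y^\circ+h$, where

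$$y^\circ=W_n(L)[1(t>t_n)v],\qquad h=-W_n(L)[1(t>t_n)M_n(L)y^-].$$

By (F4), $\|y_t^\circ\|_{(q)}\le K$. Parseval's identity on the circle of radius $e^{1/k_n}$ gives

$$\sum_{t>t_n}e^{2(t-t_n)/k_n}|h_t|^2\le\Lambda^4E_n^2,\qquad E_n^2\equiv\sum_{t\le t_n}e^{-2(t_n-t)/k_n}|y_t|^2 .$$

Put $Z_n^2=\sum_{t\le t_n}|y_t|^2\ge E_n^2$. The triangle inequality yields

$$
\begin{aligned}
\|E_{n+1}\|_{(q)}&\le Kk_{n+1}^{1/2}+Ke^{-\ell_n/k_{n+1}}\|Z_n\|_{(q)},\\
\|Z_{n+1}\|_{(q)}&\le\|Z_n\|_{(q)}+K\ell_n^{1/2}+K\|E_n\|_{(q)} .
\end{aligned}
$$

The factors $e^{-\ell_n/k_{n+1}}$ decay faster than any power of $t_n$. Substituting the first inequality into the second gives $\|Z_n\|_{(q)}\le Kt_n$, and then $\|E_n\|_{(q)}\le Kk_n^{1/2}$.

It follows that $\sum_{I_n}|y_t|^2$ is $O(\ell_n)$ in every moment norm. The same bound holds for any $\ell_n$ consecutive dates up to $t_{n+1}$. Indeed, these dates are covered by the initial history and by blocks $I_i$ of total length at most $3\ell_n$.

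Now write

$$\sum_{I_n}y_ty_{t-k}'=\sum_{I_n}y^\circ_t(y^\circ_{t-k})'+\sum_{I_n}y^\circ_t(y^-_{t-k})'+\sum_{I_n}y^\circ_th_{t-k}'+\sum_{I_n}h_ty_{t-k}' .$$

By Cauchy–Schwarz, the last two sums are $O((k_n\ell_n)^{1/2})$ in $\|\cdot\|_{(q)}$. Given $\mathcal F_{t_n}$, the second sum is linear in the shocks, so it is $O(\ell_n^{1/2})$ by (F4). Each entry of the first sum is a quadratic form whose matrix has order $d\ell_n$ and bounded operator norm. It is therefore within $O(\ell_n^{1/2})$ of its conditional mean

$$\sum_j(\ell_n-j-k)_+W_{n,j+k}\Sigma W_{n,j}' .$$

Since $\sum_je^{2j/k_n}|W_{n,j}|^2\le K$, replacing $(\ell_n-j-k)_+$ by $\ell_n$ changes this mean by at most $Kk_n$. This proves the first bound.

The second bound follows from the first if $D>1/(4\Lambda)$. Otherwise put $R=1/(2\Lambda D)\ge2$, and for complex $|\zeta|\le R$ consider the filters

$$M_i+\zeta(\tilde M_i-M_i)1(D_i\le D).$$

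They are admissible with constant $2\Lambda$. The resulting $U_{n,k}(\zeta)$ is analytic in $\zeta$, and $U_{n,k}(1)=\tilde U_{n,k}$ when $D_n\le D$. By Cauchy's formula, $|U_{n,k}(1)-U_{n,k}(0)|$ is at most $2/R$ times the average of $|U_{n,k}(\zeta)|$ over $|\zeta|=R$. Apply the first bound for each $\zeta$. ∎

*Confined economies.* Let $b^0$ be a stable rule. There are $r_0>0$ and $\Lambda$ with the following property. For large $k$, if $u$ is a polynomial of degree at most $k$ with $\|u-Az^{-1}b^0\|_\infty\le r_0$, then $I-C-u$ and its inverse are bounded by $\Lambda$ on $|z|\le e^{1/k}$. To see this, put $\Lambda_0=\|M_{b^0}^{-1}\|_\infty$ and $r_0=1/(40\Lambda_0)$, and fix one polynomial $u^0$ within $r_0$ of $Az^{-1}b^0$. The inverse of $I-C-u^0$ is bounded by $3\Lambda_0$ on a disc of radius greater than one. By (F3), $|u-u^0|\le2er_0$ on $|z|\le e^{1/k}$, so a Neumann series applies.

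For small $r$ and large $n_0$, define the *confined economy* as follows. It follows the learning recursion, except that whenever $n\ge n_0$ and $\|\hat b_n-b^0\|_\infty>r$, agents use a nonrandom rule of degree at most $k_n$ within $r$ of $b^0$. If $b^0$ is an REE, that rule is $\pi_{k_n}b^0$. The filters $M_n$ of the confined economy are admissible. It coincides with the original economy on the event that $\|\hat b_n-b^0\|_\infty\le r$ for all $n\ge n_0$.

For any real admissible sequence, define

$$m_{n_0}=G(M_{b^0}),\qquad m_{n+1}=m_n+\alpha_n[G(M_n)-m_n],$$

and let $w_n$ be the part of $\hat\theta_n-m_n$ in the powers $|j|\le k_n$. Then

$$\pi_{k_n}[(I-\hat b_n)(m_n+w_n)]=0,\tag{b.1}$$

$$t_nw_{n,k}=t_{n_0}(\hat\theta_{n_0}-m_{n_0})_k+\sum_{n_0\le i<n}\ell_iU_{i,k},\qquad0\le k\le k_n.\tag{b.2}$$

In the confined economy $\|m_n-G(M_{b^0})\|_\infty\le Kr$. By Lemma B.1, (b.2), and (F5), every moment norm of $\|w_n\|_\infty$ is $O(k_ne_n)=O(t_n^{-\nu})$.

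Fix $\epsilon>0$. With probability tending to one as $N\to\infty$, uniformly over admissible sequences, we have

$$\|w_n\|_\infty\le t_n^{-\nu+\epsilon}\qquad\text{for all }n\ge N,\tag{b.3}$$

$$|\tilde U_{n,k}-U_{n,k}|\le t_n^\epsilon e_n\max(D_n,t_n^{-1})\qquad\text{for all }n\ge N,\ k\ge0.\tag{b.4}$$

Both statements follow from Markov's inequality with large $q$. For (b.4), take a union bound over $k\le t_{n+1}$ and the $O(\log t_n)$ relevant values $D=2^j/t_n$. For $k>t_{n+1}$, the sample sums vanish and the remaining terms are at most $Ke^{-k/k_n}$.

*Proof of Proposition 2.2.* The space of rules is separable, so the stable rules are covered by countably many open balls in which confinement is possible. Suppose $\hat b_n\to b$ in one of these balls. Then the path is also a path of a confined economy, for some $n_0$. Thus $m_n\to G(M_b)$ and, almost surely, $w_n\to0$.

By (b.1), $(I-b)G(M_b)$ has no positive powers. Multiplying on the right by $M_b^*$ shows that $(I-b)M_b^{-1}\Sigma$ has none either. This function is analytic in the disc, so it is constant. Evaluating it at zero gives (2.2). ∎

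### B.2. *Differences between Two Economies*

Fix an REE. For $\theta$ near $\bar\theta$, let $R_k(\theta)x$ be the solution $u$, in the range of $\pi_k$, of $\pi_k(u\theta)=\pi_kx$. Given a rule $b$, a function $\tilde\theta$, and real filters $M$ and $\tilde M$, define the real-linear operators

$$
\begin{aligned}
BX&=R_k(\tilde\theta)[(I-b)\bar a^{-1}X\bar a^{-*}],\\
\Phi u&=\bar a\{M^{-1}uG(\tilde M)+(\tilde M^{-1}uG(M))^*\}\bar a^*,\\
JX&=\Phi(Az^{-1}BX).
\end{aligned}
$$

These operators describe differences exactly. Suppose $b$ and $\tilde b$ solve the Yule–Walker equations of order $k$ for $\theta$ and $\tilde\theta$. Subtracting gives $\pi_k[(\tilde b-b)\tilde\theta]=\pi_k[(I-b)(\tilde\theta-\theta)]$. This and the resolvent identity yield

$$\tilde b-b=B[\bar a(\tilde\theta-\theta)\bar a^*],\qquad\bar a[G(\tilde M)-G(M)]\bar a^*=\Phi(M-\tilde M).\tag{b.5}$$

At the equilibrium values $b=\bar b$, $\tilde\theta=\bar\theta$, and $M=\tilde M=H\bar a$, the operators $\Phi$ and $J$ become

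$$\bar\Phi u=H^{-1}u\bar a^{-1}V+(H^{-1}u\bar a^{-1}V)^*,\qquad\bar J_kX=Fz^{-1}Q_kX+(Fz^{-1}Q_kX)^*,$$

where $Q_kX\equiv\big(R_k(\bar\theta)[X\bar a^{-*}]\big)\bar a^{-1}V$.

LEMMA B.2. *Let $1<p<\infty$. The following hold uniformly in $k$.*

(a) *$R_k(\bar\theta)$ is bounded on $L^p$, and $Q_k-\pi_k$ is smoothing.*

(b) *For each $\epsilon>0$ there is a norm $|||\cdot|||$, equivalent to $\|\cdot\|_p$, in which every $\bar J_k$ has norm at most $\rho+\epsilon$.*

(c) *Suppose $b,\tilde\theta,M,\tilde M$ are within $O(r)$ of their equilibrium values in $\|\cdot\|_\infty$, with $r$ small. Then $B$ is bounded on $L^p$, and $\Phi-\bar\Phi$ and $J-\bar J_k$ have norm $O(r)$ on $L^p$. If also $p<2$ and $\chi$ is a smooth real scalar function, then*

$$\|\chi JX-J(\chi X)\|_2\le K_\chi\|X\|_p .$$

*Proof.* (a) Since $\bar\theta$ is positive definite, $R_k(\bar\theta)$ is uniformly bounded on $L^2$. Put

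$$u=R_k(\bar\theta)x-\pi_k(x\bar\theta^{-1}).$$

By (F2), the map $x\mapsto\pi_k(u\bar\theta)$ is smoothing. Hence $\|u\|_2\le K\|x\|_1$. Since $u=\pi_ku$, a second use of (F2) shows that $x\mapsto u\bar\theta$ is smoothing, and so is $x\mapsto u$. Boundedness on $L^p$ now follows from (F1). Up to smoothing terms,

$$Q_kX=\pi_k(XV^{-1}\bar a)\bar a^{-1}V=\pi_kX .$$

(b) By definition, $\pi_k[(Q_kX-X)\bar a^{-*}]=0$. Thus $Q_k$ is the orthogonal projection on $\{u\bar a^{-1}V:u=\pi_ku\}$ for the inner product $\int\operatorname{tr}(XV^{-1}Y^*)$. In particular $Q_k=Q_k\pi_+=\pi_+Q_k$.

The operator $\Gamma_k=\pi_+z^{-1}Q_k$ is a contraction for this inner product. It commutes with left multiplication by $F$, and $\pi_+\bar J_k=F\Gamma_k$. Therefore

$$\bar J_{k(j)}\cdots\bar J_{k(1)}=\bar J_{k(j)}F^{j-1}\Gamma_{k(j-1)}\cdots\Gamma_{k(1)}$$

for any orders $k(1),\dots,k(j)$.

Put $\Gamma^0_k=\pi_+z^{-1}\pi_k$. A product of such operators is a shift composed with a projection on an interval of powers. By (F1), all these products are uniformly bounded on $L^p$. By (a), $\Gamma_k-\Gamma^0_k$ is smoothing.

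Expand the difference between a product of $\Gamma$'s and the corresponding product of $\Gamma^0$'s as a telescoping sum. For $p\le2$, arrange the terms as

$$(\text{product of }\Gamma\text{'s})\,(\Gamma-\Gamma^0)\,(\text{product of }\Gamma^0\text{'s}).$$

For $p>2$, use the opposite order. In either case the $\Gamma$'s need only act on $L^2$, so each term is uniformly bounded on $L^p$. A product of $j$ operators $\bar J_k$ thus has norm at most $Kj|F^{j-1}|$. Following [27], take

$$|||X|||=\sup(\rho+\epsilon)^{-j}\|\bar J_{k(j)}\cdots\bar J_{k(1)}X\|_p,$$

where the supremum is over $j\ge0$ and all choices of orders.

(c) By (a), (F1), and a Neumann series, $R_k(\tilde\theta)-R_k(\bar\theta)$ has norm $O(r)$ on $L^p$ and on $L^2$. The other factors that vary are multiplications, so the norm bounds follow.

The function $\chi$ commutes with multiplications and with the operation $*$. It remains to treat $R=R_k(\tilde\theta)$. Let $u=Rx$, and write $\simeq$ for equality up to a term of $L^2$ norm at most $K_\chi\|x\|_p$. By (F2),

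$$\pi_k(\pi_k(\chi u)\tilde\theta)\simeq\pi_k(\chi u\tilde\theta)\simeq\chi\pi_k(u\tilde\theta)=\chi\pi_kx\simeq\pi_k(\chi x).$$

Applying $R$, which is bounded on $L^2$, gives $R(\chi x)\simeq\pi_k(\chi u)\simeq\chi u$. ∎

### B.3. *Convergence*

*Proof of Theorem 2.3(i) and of the upper bound in Theorem 3.1.* Choose $\mu$ with $\max(\rho-1,-\nu)<\mu<0$. Choose $p$ so large that $\mu+\delta/p<0$, and $\epsilon$ so small that $\rho-1+3\epsilon<\mu$ and $-\nu+\epsilon<\mu$. Consider the economy confined near $\bar b$, with $r$ small, and put

$$X_n=\bar a(m_n-\bar\theta)\bar a^*,\qquad\xi_n=\bar aw_n\bar a^* .$$

Suppose (b.3) holds with $N$ large, and let $n\ge N$. We have $\pi_k(\bar a\bar\theta)=0$ and $\|\bar b-\pi_k\bar b\|_\infty\le Ke^{-ck}$. The subtraction leading to (b.5), with $b=\bar b$ and $\tilde\theta=m_n+w_n$, therefore gives

$$\hat b_n-\pi_{k_n}\bar b=B(X_n+\xi_n)+O(e^{-ck_n})\qquad\text{in }L^p .$$

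By (F3),

$$\|\hat b_n-\bar b\|_\infty\le Kk_n^{1/p}(\|X_n\|_p+t_n^\mu).\tag{b.6}$$

If agents use $\hat b_n$ on $I_n$, then (b.5) and Lemma B.2 give

$$|||X_{n+1}|||\le[1+\alpha_n(\rho-1+2\epsilon)]\,|||X_n|||+K\alpha_nt_n^\mu .$$

If they use $\pi_{k_n}\bar b$, then $G(M_n)-\bar\theta$ is exponentially small and the same inequality holds. By (F5),

$$\|X_n\|_p\le K(t_n/t_N)^\mu\|X_N\|_p+Kt_n^\mu,\qquad n\ge N,\tag{b.7}$$

with $K$ independent of $N$.

Almost surely (b.3) holds for some $N$. Hence $\|\hat b_n-\bar b\|_\infty=O(t_n^{\mu+\delta/p})$ almost surely in the confined economy. A path of the original economy that converges to $\bar b$ is a confined path for some $n_0$. Letting $\mu$ decrease and $p$ increase proves the upper bound in Theorem 3.1.

Now give the confined economy a head start of length $N>n_0$. Its filters remain admissible, and

$$t_N\|X_N\|_p\le K\sum_i\ell_ie^{-ck_i}\le K .$$

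On the event (b.3), inequalities (b.6) and (b.7) give $\|\hat b_n-\bar b\|_\infty\le Kt_n^{\mu+\delta/p}$ for all $n\ge N$. For large $N$ this bound is below $r$, so confinement never operates. The conditional probability of convergence therefore tends to one. By dominated convergence, so does the unconditional probability.

Finally, the economies with and without the head start have the same transition law after $t_N$. In both, $(y_1,\dots,y_{t_N})$ has a positive density. Convergence thus has positive probability without the head start. ∎

### B.4. *Nonconvergence*

The remaining assertions rest on the following lemma.

LEMMA B.3. *Suppose A.1–A.4 hold, $\bar b$ is an REE with $\rho>1-\nu$, and $-1<\mu<\rho-1$. There is an $r\in(0,1)$ such that, with or without a head start,*

$$\mathbb P\big[\|\hat b_n-\bar b\|_\infty\le\min(r,t_n^\mu)\text{ for all large }n\big]=0 .$$

*Proof.* **Step 1: Constants.** Choose $p\in(1,2)$ so close to 2 that $\sigma\equiv\delta(1/p-1/2)$ satisfies $\nu-\sigma>\max(0,1-\rho)$. Choose $T>1$ with $(T-1)(\rho-1)-2>T\mu$.

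Let $\rho z_0$, with $|z_0|=1$, be an eigenvalue of $F$. Then $\rho$ is an eigenvalue of $z_0^{-1}F$, and every other eigenvalue of this matrix has smaller real part. Choose $\epsilon\in(0,\rho/5)$ so that those real parts are below $\rho-5\epsilon$, and so that

$$\nu-\sigma-\epsilon>\max(0,1-\rho),\qquad6\epsilon T<\sigma,\qquad(T-1)(\rho-1-3\epsilon)-2>T\mu.\tag{b.8}$$

Let $\Pi$ be the spectral projection of $z_0^{-1}F$ for the eigenvalue $\rho$. By rescaling a Jordan basis, choose an inner product on $\mathbb C^d$ for which $\Pi$ is orthogonal and

$$
\begin{aligned}
\operatorname{Re}\langle z_0^{-1}Fx,x\rangle&\ge(\rho-\epsilon)\langle x,x\rangle&&\text{if }\Pi x=x,\\
\operatorname{Re}\langle z_0^{-1}Fx,x\rangle&\le(\rho-5\epsilon)\langle x,x\rangle&&\text{if }\Pi x=0 .
\end{aligned}\tag{b.9}
$$

Applied column by column, it defines a Hilbert norm $\|\cdot\|$ equivalent to $\|\cdot\|_2$.

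Let $\chi$ be a smooth function on the circle with $0\le\chi\le1$ and $\chi=1$ near $z_0$. Its support is a short arc, which excludes $z_0^{-1}$ unless $z_0$ is real. We fix $\chi$, then a number $\kappa\in(0,1)$, and then $r$, each small enough for the estimates below. These choices do not depend on the initial history or on the index $N$, which tends to infinity last.

**Step 2: Coupling.** Suppose the lemma fails. Then there are a large $n_0$, beyond any head start, and a history through $t_{n_0}$, given which the confined economy has positive probability of the event

$$\mathcal E=\{\|\hat b_n-\bar b\|_\infty\le\min(r,t_n^\mu)\text{ for all }n\ge n_0\}.$$

We regard $\mathcal E$ as a set of paths $y$.

For $N>n_0$, let $N'$ be the first index with $\sum_{N\le n<N'}\alpha_n\ge\kappa$. Then $t_{N'}\le Kt_N$. Define the real polynomial

$$\psi(z)=(t_Nk_N)^{-1}H\sum_{j=1}^{k_N}\operatorname{Re}(z_0^{-j}\Pi)z^j,$$

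and put $\eta_p=t_N^{-1}k_N^{-1/p}$ and $\eta_2=t_N^{-1}k_N^{-1/2}$. By (F3),

$$\|\psi\|_\infty\le K/t_N,\qquad\|\psi\|_2\le K\eta_2,\qquad\|\psi\|_p\le K\eta_p,\qquad\eta_2/\eta_p\ge t_N^\sigma .$$

Construct a second path $\tilde y$ from the same shocks. Its agents apply the confined algorithm to their own data, obtaining estimates $\tilde b_n$. The only change is that $\psi$ is subtracted from the filter for $N\le n<N'$. For large $N$ the resulting filters $\tilde M_n$ are admissible.

The change amounts to adding the predictable term $\psi(L)\tilde y_t$ to $v_t$ for $t_N<t\le t_{N'}$. By A.2, the chain rule for relative entropy, and Lemma B.1, the law of the entire path $\tilde y$ has entropy relative to that of $y$ at most

$$K\sum_{t_N<t\le t_{N'}}E|\psi(L)\tilde y_t|^2\le K\|\psi\|_\infty^2\,t_{N'}\le K/t_N .$$

By Pinsker's inequality, the total variation distance between the two laws tends to zero.

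Approximate $\mathcal E$, under the law of $y$, by an event depending on finitely many dates. For large $N$ the approximation is also good under the law of $\tilde y$, and the two paths agree on those dates. Hence

$$\mathbb P[y\in\mathcal E,\ \tilde y\in\mathcal E]\to\mathbb P[y\in\mathcal E]>0 .$$

For each large $N$ we can therefore fix a realization on which both paths lie in $\mathcal E$, both satisfy (b.3), and (b.4) holds. The rest of the argument is deterministic.

Put $X_n=\bar a(\tilde m_n-m_n)\bar a^*$ and $\xi_n=\bar a(\tilde w_n-w_n)\bar a^*$. Then $X_N=\xi_N=0$. By (b.1) and (b.5), for $n\ge N$,

$$
\begin{aligned}
\tilde b_n-\hat b_n&=B_n(X_n+\xi_n),\\
X_{n+1}&=(1-\alpha_n)X_n+\alpha_n[J_n(X_n+\xi_n)+1(n<N')\Phi_n\psi].
\end{aligned}\tag{b.10}
$$

Lemma B.2(c) applies to $B_n$, $\Phi_n$, and $J_n$, both in $L^p$ and in $L^2$.

**Step 3: An upper bound in $L^p$.** Put $g=\rho-1+3\epsilon$ and $s_n=\eta_p(t_n/t_N)^g$. We claim that for some $K_1\ge1$ and all large $N$,

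$$|||X_n|||\le K_1s_n,\qquad\|\xi_n\|_2\le s_n,\qquad n\ge N.\tag{b.11}$$

Assume this through index $n$. For small $r$, the operator $J_n$ has $|||\cdot|||$-norm at most $\rho+2\epsilon$. Thus (b.10) gives

$$|||X_{n+1}|||\le[1+\alpha_n(g-\epsilon)]K_1s_n+K\alpha_ns_n,$$

where $K$ does not depend on $K_1$. Since $s_{n+1}\ge[1+\alpha_n(g-\epsilon/2)]s_n$, the first bound persists if $K_1\ge2K/\epsilon$.

Next, (F3) and the first line of (b.10) show that for $N\le i\le n$,

$$\max(D_i,t_i^{-1})\le KK_1k_n^{1/p}\eta_p(t_n/t_N)^{\max(g,0)} .$$

Subtract the two versions of (b.2), and use (b.4), (F5), and Parseval's identity. This gives

$$
\begin{aligned}
\|\xi_{n+1}\|_2&\le KK_1k_n^{1/2+1/p}t_n^\epsilon e_n\,\eta_p(t_n/t_N)^{\max(g,0)}\\
&\le KK_1t_n^{\sigma+\epsilon-\nu+\max(0,1-\rho)}s_{n+1}.
\end{aligned}
$$

By (b.8), this is at most $s_{n+1}$ for large $N$. The claim follows.

**Step 4: A lower bound in $L^2$.** Define

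$$Y_n=\pi_+(\chi X_n),\qquad P_n=\Pi\pi_{k_n},\qquad\mathcal V_n=\|P_nY_n\|-\|(I-P_n)Y_n\| .$$

The $P_n$ are orthogonal projections for $\|\cdot\|$, and their ranges increase with $n$. Since $\chi X_n$ is Hermitian at each point, its negative powers mirror its positive powers. Its constant term is $O(s_n)$ by (b.11). Hence $\|\chi X_n\|_2\le K\|Y_n\|+Ks_n$.

Let $n\ge N'$. By Lemma B.2(a), Lemma B.2(c), and (b.11), we have in $L^2$

$$
\begin{aligned}
\pi_+[\chi J_n(X_n+\xi_n)]&=\pi_+\bar J_{k_n}(\chi X_n)+O(r)\|\chi X_n\|_2+O(s_n)\\
&=F\pi_{k_n}(z^{-1}\chi X_n)+O(r)\|\chi X_n\|_2+O(s_n).
\end{aligned}
$$

Only the constant in $O(s_n)$ depends on $\chi$. On the support of $\chi$, $z^{-1}$ is close to $z_0^{-1}$. If that support and $r$ are small enough, it follows that

$$Y_{n+1}=(1-\alpha_n)Y_n+\alpha_n[z_0^{-1}F\pi_{k_n}Y_n+\Delta_n],\qquad2\|\Delta_n\|\le\epsilon\|Y_n\|+Ks_n .$$

The operator $z_0^{-1}F\pi_{k_n}$ commutes with $P_n$. It satisfies the first inequality of (b.9) on the range of $P_n$. Since $\rho>5\epsilon$, it satisfies the second on the kernel. For large $N$ we obtain

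$$
\begin{aligned}
\|P_nY_{n+1}\|&\ge[1+\alpha_n(\rho-1-\epsilon)]\|P_nY_n\|-\alpha_n\|\Delta_n\|,\\
\|(I-P_n)Y_{n+1}\|&\le[1+\alpha_n(\rho-1-4\epsilon)]\|(I-P_n)Y_n\|+\alpha_n\|\Delta_n\| .
\end{aligned}
$$

Both inequalities remain true when $P_n$ is replaced by $P_{n+1}$ on the left. Subtracting them gives

$$\mathcal V_{n+1}\ge[1+\alpha_n(\rho-1-3\epsilon)]\mathcal V_n-K\alpha_ns_n,\qquad n\ge N'.\tag{b.12}$$

**Step 5: The initial separation.** Apply (b.10) in $L^2$ for $N\le n<N'$. First, Gronwall's inequality gives $\|X_n\|_2\le K\kappa\eta_2$. Summing (b.10) then gives

$$\|X_{N'}-\kappa\bar\Phi\psi\|_2\le K\kappa(\kappa+r)\eta_2+o(\eta_2),$$

with $K$ independent of $\kappa$ and $r$.

We have $\bar\Phi\psi=u+u^*$, where $u=H^{-1}\psi\bar a^{-1}V$ has only positive powers. Since $\pi_{k_{N'}}\psi=\psi$, (F2) shows that $\pi_+(\chi\bar\Phi\psi)$ and $\pi_{k_{N'}}(\chi u)$ both equal $\chi u+O(\eta_p)$ in $L^2$.

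By (F3), on the support of $\chi$,

$$H^{-1}\psi(z)=c_0(t_Nk_N)^{-1}\Pi\sum_{j=1}^{k_N}(z/z_0)^j+O((t_Nk_N)^{-1}),$$

where $c_0=1$ if $z_0$ is real and $c_0=1/2$ otherwise. Hence $\Pi\chi u=\chi u+O(\eta_p)$ and $\|\chi u\|\ge c\eta_2$, with $c$ independent of $\kappa$ and $r$. Since $\eta_p=o(\eta_2)$, small enough $\kappa$ and $r$ give

$$\mathcal V_{N'}\ge c\kappa\eta_2/2\qquad\text{for all large }N.$$

**Step 6: Contradiction.** Iterate (b.12), using (F5). We obtain

$$\mathcal V_n\ge(t_n/t_N)^{\rho-1-3\epsilon}\big[c\eta_2-K\eta_p(t_n/t_N)^{6\epsilon}\big],\qquad n\ge N' .$$

Take the first $n$ with $t_n\ge t_N^T$. Since $6\epsilon T<\sigma$, the second term in brackets is $o(\eta_2)$. As $\eta_2\ge t_N^{-2}$,

$$\|X_n\|_2\ge c\,t_N^{(T-1)(\rho-1-3\epsilon)-2}.$$

On the other hand, both paths lie in $\mathcal E$. The definitions of $m_n$ and $\tilde m_n$ as averages give

$$\|X_n\|_2\le Kt_n^{-1}\Big[\sum_{n_0\le i<n}\ell_it_i^\mu+t_{N'}\|\psi\|_\infty\Big]\le Kt_n^\mu\le Kt_N^{T\mu}.$$

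For large $N$ these two bounds contradict (b.8). ∎

*Proof of Theorem 2.3(ii).* By Lemma 2.1, every REE has $\rho>1$. Lemma B.3 with $\mu=0$ gives the first statement. It also assigns to each REE an open ball in which $\hat b_n$ almost surely does not eventually remain. By separability, countably many of these balls cover the set of REEs. Hence almost surely $\hat b_n$ converges to no REE, and Proposition 2.2 completes the proof. ∎

*Proof of Theorem 3.1.* The upper bound was proved in Section B.3. If $1-\rho<\nu$, apply Lemma B.3 to each rational $\mu\in(-1,\rho-1)$. Since $t_n^\mu<r$ for large $n$, almost surely $\|\hat b_n-\bar b\|_\infty>t_n^\mu$ infinitely often. The limit superior is therefore at least $\rho-1$. ∎

*Proof of Proposition 4.1.* Without the sunspot, $\bar b=0$ is an REE with $F=\beta$. With the sunspot, $A=\operatorname{diag}(\beta,0)$ and $C(z)=\operatorname{diag}(0,z/\beta)$, and $\bar b=C$ is an REE with $F=A$. In both cases A.1 holds and $\rho=|\beta|>1$. Apply Theorem 2.3(ii). ∎

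*Proof of Proposition 4.2.* Here $C=0$, the rule $\bar b=0$ is an REE, and

$$F=A=\begin{pmatrix}1&1-\tau\\ \kappa&\beta+\kappa(1-\tau)\end{pmatrix}.$$

The determinant is $\beta$ and the trace is $1+\beta-\kappa(\tau-1)$. An eigenvalue has modulus one only if $\tau\in\{1,\bar\tau\}$, so A.1 holds. Both eigenvalues lie inside the unit circle exactly when $|\operatorname{tr}A|<1+\beta$, that is, when $1<\tau<\bar\tau$. Finally, $\rho\ge\sqrt{\det A}=\sqrt\beta$. Apply Theorems 2.3 and 3.1. ∎
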